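# On the Hardness of Sampling Correlated Equilibria in Extensive-Form Games: A Polynomial-Time Reduction from PPAD

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse correlated equilibria of extensive-form games can be found in polynomial time. Whether the same holds for correlated equilibria has been asked since 2008. Such an equilibrium may have exponentially large support, so a full answer must cover every compact representation an algorithm might use. Known PPAD-hardness results bound the support in advance. In this paper, we show that drawing a single sample from an exact correlated equilibrium is PPAD-hard under polynomial-time reductions. We map any PPAD instance to a two-player game in which each player observes an independent type and chooses one bit. In every correlated equilibrium of this game, a sampled profile decodes to a solution of the instance with probability $1-1/\mathrm{poly}$. This remains true if each recommendation is optimal only up to an inverse polynomial. Consequently, an efficient sampler exists if and only if PPAD can be solved in randomized polynomial time. The proof simulates an arbitrary algorithm on the players' posterior beliefs. It then shows that an equilibrium that avoids solutions must branch into an exponential tree, on which the players run a sum-check protocol and find a solution anyway.

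## 1 Introduction

Extensive-form games (EFGs) describe sequential interaction with private information. A player has exponentially many pure strategies, yet several equilibrium concepts remain tractable. For example, Fan, Kroer, and Farina [2024] show that a first-order method with the dilated entropy regularizer approaches a coarse correlated equilibrium at rate $\mathcal O(\log|\mathcal V|\log T/T)$ for a fixed number of players, where $|\mathcal V|$ counts the pure strategies.

The correlated equilibrium of Aumann [1974] is more demanding, because a player sees the recommended strategy before deciding whether to deviate. In EFGs it is called a *normal-form correlated equilibrium* (NFCE). Its complexity was left open by Papadimitriou and Roughgarden [2008] and von Stengel and Forges [2008].

Two recent papers made progress. Anagnostides et al. [2026c] proved PPAD-hardness for concave games and polytope games under any prescribed polynomial bound on the support. Cheval et al. [2026] placed NFCE in PPAD and proved hardness for EFGs under a specific quadratic bound.

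These results leave room for algorithms with compact output, and such algorithms are common. No-regret dynamics and the original Ellipsoid Against Hope return mixtures of product distributions. The algorithm of Anagnostides et al. [2026b] for Markov games returns a product of correlated distributions. In each case the support can be exponential, and a mediator only needs to sample from it. This leads to the question we address:

<p align="center"><i>Can a mediator efficiently sample a correlated equilibrium of an EFG, by any method?</i></p>

| Result | Games | Incentive constraints | Restriction on the equilibrium |
|---|---|---|---|
| Anagnostides et al. [2026c] | concave or polytope | approximate, on average | support bound fixed before the reduction |
| Cheval et al. [2026] | two-player EFGs | exact | quadratic support |
| **This paper** | two-player EFGs, one binary move each | exact, or inverse-polynomial error per recommendation | **none; one sample suffices** |

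*Table 1: PPAD-hardness results for correlated equilibria with exponentially many strategies.*

The answer is no, unless PPAD can be solved in randomized polynomial time. We make three contributions.

- We give a polynomial-time reduction from PPAD to a game in which *every* NFCE puts almost all of its mass on profiles that encode a solution (Theorem 6.1). Sampling an NFCE is therefore equivalent to solving PPAD, even with total variation error $0.99$. In particular, computing an NFCE is PPAD-complete (Corollary 6.2).
- We show that a game with one binary move per player can force any polynomial-time algorithm to run on a sketch of the players' beliefs (Theorem 4.2). The guarantee holds at every recommendation, however unlikely.
- We turn large support, the obstacle in earlier reductions, into a computational resource (Theorem 5.4).

## 2 Related Works

**Computing Correlated Equilibria.** Polynomial-time algorithms exist for many succinct games with polynomially many strategies per player [Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2011]. In EFGs they exist for restricted deviations, including those of extensive-form correlated equilibrium [Huang and von Stengel, 2008] and linear deviations [Farina and Pipis, 2024]. The swap-regret algorithms of Dagan et al. [2024] and Peng and Rubinstein [2024a] approximate an NFCE in polynomial time at any fixed accuracy.

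**Lower Bounds.** Daskalakis et al. [2024] proved an exponential lower bound for swap regret against an adversary, which does not constrain centralized algorithms. Foster et al. [2023], Anagnostides et al. [2024], and Peng and Rubinstein [2024b] proved hardness for mixtures of few product distributions. Anagnostides et al. [2026a] reduced contraction fixed points to correlated equilibria of concave games.

The closest work is Anagnostides et al. [2026c]. They place several copies of a fixed-point problem on one Markov chain and use an entropy bound to show that some copy is solved. Their result extends to samplers when the logarithm of the support size is bounded in advance. We also use many copies on one chain, but we need no entropy bound.

**Borrowed Techniques.** Averaging a Boolean circuit over shifted roundings comes from Daskalakis et al. [2009] and Chen et al. [2009]. Answering range queries by hashing dyadic intervals follows Cormode and Muthukrishnan [2005]. Section 5.3 adapts the sum-check protocol [Lund et al., 1992; Shamir, 1992], with the degree reduction of Shen [1992]. Decreasing counters play the role of hop counts in distance-vector routing, and Section 6 uses the standard peeling argument for graph cores.

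## 3 Preliminaries

**General Notation.** We write $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$, and $\operatorname{clip}(t)=\min\{t_+,1\}$. The norm $\|\cdot\|$ is the maximum norm, and logarithms are in base 2. A Markov kernel $P$ acts on functions by $Pf(\omega)=\sum_{\omega'}P(\omega,\omega')f(\omega')$.

**Cube Games.** In a *cube game*, chance draws a private type for each of two players, independently and uniformly from $[N]$. Each player then chooses one bit without seeing the other's choice. Payoffs are rational numbers in $[0,1]$. This is a Bayesian game, and also a perfect-recall EFG with $4N^2$ leaves. A pure strategy is a vector $\mathbf x\in\{0,1\}^N$.

**Correlated Equilibria.** A distribution $\mu$ on pure strategy profiles is a *$\delta$-conditional NFCE* if, conditional on any strategy recommended with positive probability, its recipient gains at most $\delta$ by switching strategies. The case $\delta=0$ is an exact NFCE.

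Given $\mu$ in a two-player game, let $\Omega$ be the set of pairs (player, recommended strategy) of positive probability. The *posterior chain* $P$ moves from one player's recommendation to the other's according to the conditional law under $\mu$. It is reversible with respect to the distribution $\pi$ that picks a uniform player and that player's recommendation.

**Pure-Circuit.** An instance has nodes $[n]$, each of which is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to two kinds of gates.

- NOR has inputs $u,v$ and output $w$. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- PURIFY has input $u$ and outputs $v,w$. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

We use two published results.

**Theorem 3.1** (Deligkas et al. [2024]). *Every Pure-Circuit instance has a solution, and finding one is PPAD-complete.*

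**Theorem 3.2** (Cheval et al. [2026, Theorem 1]). *Computing an exact NFCE of a perfect-recall EFG, as a list of profiles with rational probabilities, is in PPAD.*

Theorem 3.2 is needed only for the upper bounds in Corollary 6.2.

## 4 Running an Algorithm Inside a Correlated Equilibrium

A *register* is the average of a block of bits of a pure strategy, so it defines a function $\Omega\to[0,1]$. Incentives can tie each register to the posterior mean of the opponent's registers. Proofs for this section are in Appendix A.

**Lemma 4.1.** *Let $a_1,\dots,a_r:\mathbb R^r\to\mathbb R$ be rational affine maps with coefficients at most $U$ in absolute value, and let $1/\gamma$ be a positive integer. One can efficiently construct a cube game with $r/\gamma$ types, registers $\mathbf v=(v_1,\dots,v_r)$, and $\delta\ge1/\mathrm{poly}(r,U,1/\gamma)$ such that every $\delta$-conditional NFCE satisfies*
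$$|v_j(\omega)-\operatorname{clip}(a_j(P\mathbf v(\omega)))|\le\gamma\qquad\text{for all }j\in[r],\ \omega\in\Omega.$$

This does not immediately let us evaluate a circuit. Each layer averages over a different posterior, so it may mix unrelated computations. We use the fact that iterated posterior means form a bounded martingale along the chain. Such a martingale is nearly constant on most short time windows, so we evaluate the circuit in many windows and average the results.

**Theorem 4.2.** *Let $\Sigma$ be a set of bit strings of a fixed length, called records. Let $\phi:\Sigma\to\{0,1\}^m$ be a circuit, let $\Gamma$ be a deterministic polynomial-time algorithm from rational vectors in $[0,1]^m$ to $\Sigma$, and let $\beta\in(0,1)$. In time polynomial in the size of these data and $1/\beta$, one can construct a cube game, an inverse-polynomial $\delta$, and a circuit mapping each pure strategy to a list of records, with the following guarantee.*

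*Fix any $\delta$-conditional NFCE, and let $\rho_\omega$ be uniform on the list of $\omega$. There is a $\pi$-reversible Markov kernel $K$ on $\Omega$, with all eigenvalues at least $-\beta$, such that every record on the list of every $\omega$ equals $\Gamma(\mathbf g)$ for some $\mathbf g$ satisfying*
$$\|\mathbf g-\mathbb E_{\nu_\omega}\phi\|\le\beta,\qquad\text{where }\nu_\omega:=\sum_{\omega'}K(\omega,\omega')\rho_{\omega'}.$$

Thus each record is computed from statistics of a distribution on other records. Hashing lets polynomially many statistics answer exponentially many questions.

**Lemma 4.3.** *Given a list of circuits on $\Sigma$, called keys, and $\epsilon'>0$, one can construct a map $\phi$ with the following property. From any $\mathbf g$ with $\|\mathbf g-\mathbb E_\nu\phi\|\le\epsilon'/2$, one can estimate $\nu(\mathrm{key}=w)$ within $\epsilon'$, for any key and any string $w$. The construction and the estimates take time polynomial in the total size of the keys and $1/\epsilon'$.*

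## 5 An Update Rule That Cannot Avoid Solutions

Fix a Pure-Circuit instance. Encode assignments by strings of $k=2n$ bits, and call an encoding of a solution a *solution string*. Each gate involves at most six bits. The solution strings are therefore the satisfying assignments of a CNF formula $\Phi$ with $\mathcal O(n)$ clauses of width at most six.

The following parameters, chosen in order, are polynomial or inverse polynomial in $n$:

- $\Delta=6\cdot(\text{number of clauses})+2$, $\ H=k(k+1)$, and $B=\lceil\log((H+1)\Delta)\rceil$.
- $L=HB$, $\ D=nL$, and $M=20HD$.
- $p$ is the least prime above $10H4^BnB$.
- The set of *threads* is $\Theta=\{0,\dots,M-1\}\times\mathbb F_p$.
- The set of *messages* is $\mathcal M=\Theta\times\mathbb F_p\times\{0,\dots,k\}\times\mathbb F_p$.
- $\eta=1/(8(n+1)L)$, $\ \epsilon=\eta/(3|\mathcal M|+2)$, and $\tau_\ell=2(n+1)\eta\ell$. Note that $\tau_L=1/4$.

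The remaining parameters have polynomially many bits:

- $C=2^{k+1}$ and $W_0=1$.
- For $\ell\in[L]$, $\ w_\ell=8CW_{\ell-1}$ and $W_\ell=2^{\lceil\log(4D+4)\rceil}w_\ell$.
- $R=4CW_L$, and $Q=2^\kappa-1$ for the least $\kappa$ with $Q\ge64MBR$.

Proofs for this section are in Appendix B.

### 5.1 Records and Forbidden Integers

A record is a tuple of $\kappa$-bit integers with the following entries:

- *labels* $z_{\ell,i}$ for $\ell\in[L]$ and $i\in[n]$;
- *counters* $f_{\ell,e}$ for $0\le\ell<L$ and $e\in\mathcal M$;
- *guards* $s_0,\dots,s_L$;
- an *answer*.

We write $\mathbf z_\ell$ for the $\ell$-th block of labels and $\mathbf z_{\le\ell}$ for the first $\ell$ blocks. A block defines an assignment by reading $0$ as $0$, $Q$ as $1$, and every other value as $\bot$.

An integer is *forbidden* if it lies outside $[0,Q]$, or if $k$ consecutive bits of its $\kappa$-bit expansion form a solution string. A record is *revealing* if one of its entries is forbidden or one of its label blocks defines a solution. In polynomial time we can test whether a record is revealing and, if so, extract a solution.

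Since a solution exists, the entries of non-revealing records leave gaps at every scale. The reduction does not know where the gaps are. Only the analysis uses them.

**Lemma 5.1.** *Let $w\le2W_L$ be a power of two. Any $Cw$ consecutive integers contain $w$ consecutive forbidden integers.*

### 5.2 The Update Rule

The rule asks for probabilities of events under a distribution $\nu$ on records. A *run on $\nu$* is any execution in which all answers are within $\epsilon$ of the truth.

A *$\tau$-quantile* of a variable $Y\in\{0,\dots,Q\}$ is an integer $t\in[0,Q]$ with
$$\nu(Y>t)\le\tau+\epsilon,\qquad \nu(Y\ge t)\ge\tau-\epsilon. \tag{1}$$
For $\tau\in(0,1)$, binary search finds one. Let $\hat F(t)$ be the estimate of $\nu(Y>t)$, set $\hat F(-1)=1$ and $\hat F(Q)=0$, and search for $t$ with $\hat F(t)\le\tau<\hat F(t-1)$. This does not require $\hat F$ to be monotone.

For each $\ell\in[L]$ we use $D+1$ grids on $\mathbb Z^{n\ell}$. Their cells are cubes of side $W_\ell$, and grid $j\in\{0,\dots,D\}$ is shifted by $4w_\ell j$ in every coordinate. In each coordinate, a ball of radius $w_\ell$ is cut by at most one grid. Hence every such ball lies inside a cell of some grid.

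The rule produces every entry of a new record except $s_0$.

1. **Center.** Let $c_{\ell,i}$ be a $\frac12$-quantile of $z_{\ell,i}$.
2. **Accepted records.** For $\ell\in[L]$, choose a cell $X_\ell$ containing the ball of radius $w_\ell$ around $\mathbf c_{\le\ell}$. Let $q_\ell$ be a $\tau_\ell$-quantile of the variable that equals $s_\ell$ when $\mathbf z_{\le\ell}\in X_\ell$ and equals $Q$ otherwise. Set
$$A_\ell=\{\mathbf z_{\le\ell}\in X_\ell,\ s_\ell\le q_\ell\},\qquad A_0=\Sigma.$$
The run is *$\ell$-settled* if $q_\ell=0$. Every run is $0$-settled.
3. **Incoming values.** For $0\le\ell<L$, the incoming value of $z_{\ell+1,i}$ is an $\eta$-quantile of $z_{\ell+1,i}\mathbf 1_{A_\ell}$. The incoming value of $f_{\ell,e}$ is a $2\epsilon$-quantile of $f_{\ell,e}\mathbf 1_{A_\ell}$. The run *hears $e$ at level $\ell$* if the latter is positive.
4. **Sources.** Only an $(\ell+1)$-settled run can be a *source* for $z_{\ell+1,i}$ or $f_{\ell,e}$. Such a run is a source:
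   - for $z_{\ell+1,i}$, if node $i$ fires on $\mathbf c_{\ell+1}$;
   - for $f_{\ell,e}$ with $B\nmid\ell+1$, if it hears $e$ at level $\ell+1$;
   - for $f_{\ell,e}$ with $\ell+1=hB$, if it sends $e$ in stage $h$.
5. **Output.** A label or counter with incoming value $t$ is set to $Q$ if the run is a source for it, and to $(t-1)_+$ otherwise. The guard $s_\ell$ is set to $(q_\ell-1)_+$ if the new labels satisfy $\|\mathbf z_{\le\ell}-\mathbf c_{\le\ell}\|\le w_\ell$, and to $Q$ otherwise.

Here the output of a NOR gate *fires* on $\mathbf c\in[0,Q]^n$ if $c_u,c_v<Q/2$. The first output of a PURIFY gate fires if $c_u>Q/3$, and the second fires if $c_u>2Q/3$. Section 5.3 defines sending and the answer entry.

A nonempty set $\mathcal S$ of records is *self-supporting* if each $\sigma\in\mathcal S$, apart from its entry $s_0$, is the output of a run on some distribution $\nu_\sigma$ supported on $\mathcal S$. We fix one such run for each $\sigma$. We write $\mathbf c^\sigma$, $q_\ell^\sigma$, and $A_\ell^\sigma$ for its quantities, and we say that $\sigma$ is settled, hears, sends, or is a source when its run does.

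The next lemma is the main step. If the records below a settled record agreed on the next label block, that block would solve the instance. So they must disagree, and the record hears from both sides.

**Lemma 5.2.** *Let $\mathcal S$ be self-supporting with no revealing record, and let $\sigma\in\mathcal S$ be $\ell$-settled, where $\ell<L$. Call $\sigma'\in\mathcal S$ a child of $\sigma$ if it is $(\ell+1)$-settled and $\|\mathbf c^{\sigma'}_{\le\ell}-\mathbf c^\sigma_{\le\ell}\|\le R$.*

1. *If $\sigma$ hears $e$ at level $\ell$, then some child is a source for $f_{\ell,e}$.*
2. *There are children $\sigma_1,\sigma_2$ with $\|\mathbf c_{\ell+1}^{\sigma_1}-\mathbf c_{\ell+1}^{\sigma_2}\|\ge Q/8-R$ such that $\sigma$ hears $e$ at level $\ell$ whenever either of them is a source for $f_{\ell,e}$.*

*Stage $h$* consists of the label blocks $(h-1)B+1,\dots,hB$. Iterating the lemma through one stage gives the following.

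**Lemma 5.3.** *Let $\mathcal S$ be as above, let $h\in[H]$, and let $\sigma\in\mathcal S$ be $(h-1)B$-settled. Hearing below is at level $(h-1)B$, and sending is in stage $h$.*

1. *Every message heard by $\sigma$ is sent by an $hB$-settled record of $\mathcal S$ whose center is within $BR$ of $\mathbf c^\sigma$ on the first $(h-1)B$ blocks.*
2. *There are $2^B$ records of $\mathcal S$ that are $hB$-settled, whose centers are pairwise at least $Q/16$ apart on the blocks of stage $h$, and all of whose messages are heard by $\sigma$.*

### 5.3 Sum-Check on the Tree of Records

The centers in Lemma 5.3 are chosen by the equilibrium, and we know only that they are distinct. Distinct points are enough for polynomial interpolation.

**Polynomials.** Let $\hat\Phi$ be the usual arithmetization of $\Phi$ over $\mathbb F_p$, of degree at most $\Delta-2$. Define
$$G_H(\mathbf y)=\hat\Phi(\mathbf y)\cdot(1,y_1,\dots,y_k),$$
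with coordinates indexed by $0,\dots,k$. For a polynomial map $G$ and a variable $y_i$, let $G^0$ and $G^1$ be its restrictions to $y_i=0$ and $y_i=1$. We use two operations:
$$\text{linearize } y_i:\ \ G\mapsto(1-y_i)G^0+y_iG^1,\qquad\quad \text{merge } y_i:\ \ G\mapsto G^0+(1-G^0[0])\,G^1.$$
For $j=k,k-1,\dots,1$, linearize all $k$ variables and then merge $y_j$. These $H$ operations produce $G_{H-1},\dots,G_0$. Let $i(h)$ index the variable used to obtain $G_{h-1}$ from $G_h$.

Every $G_h$ has degree at most $\Delta$ in each variable, because merges are applied only to multilinear maps. After merging $y_j$, the value at a Boolean point is $(1,\mathbf s)$, where $\mathbf s$ is the lexicographically first solution string extending $y_1\dots y_{j-1}$. It is zero if there is no such string. Hence $G_0(\mathbf 0)=(1,\mathbf s^*)$ for a solution string $\mathbf s^*$.

**Challenges.** Fix a run and a thread $a=(\theta,\alpha)$. The *digit* of a center coordinate $c$ is $\lfloor16c/Q+\theta/M\rfloor\in\{0,\dots,16\}$. The thread is *safe* if all $D$ numbers $16c/Q+\theta/M$ are at least $1/(2M)$ away from the integers. Each coordinate rules out at most one $\theta$, so at most a $D/M$ fraction of threads is unsafe.

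Let $d_1,\dots,d_{nB}$ be the digits of stage $h$, and put $r_h=\sum_jd_j\alpha^j\in\mathbb F_p$. Set $\mathbf y^0=\mathbf 0$, and obtain $\mathbf y^h$ from $\mathbf y^{h-1}$ by replacing coordinate $i(h)$ with $r_h$.

**Messages.** For each thread $a$, the run computes vectors $V_H,\dots,V_0$, some of which may be undefined. It starts from $V_H=G_H(\mathbf y^H)$ and proceeds as follows for $h=H,\dots,1$.

- If $a$ is safe and $V_h$ is defined, the run *sends* $(a,r_h,j,V_h[j])$ in stage $h$, for every $j$.
- Suppose that, for every $j$, the run hears messages $(a,r,j,v)$ at level $(h-1)B$ for at least $\Delta+1$ different values of $r$. For each $j$, it interpolates a polynomial of degree at most $\Delta$ through $\Delta+1$ such pairs $(r,v)$. It uses the values at $0$ and $1$ as $G^0$ and $G^1$ in the operation defining $G_{h-1}$, evaluated at $\mathbf y^{h-1}$. The result is $V_{h-1}$. If it hears too few messages, $V_{h-1}$ is undefined.

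If some thread has $V_0=(1,\mathbf s)$ for a solution string $\mathbf s$, the answer entry is set to the first such $\mathbf s$. Otherwise it is set to $0$.

**Theorem 5.4.** *Every self-supporting set contains a revealing record.*

## 6 Lower Bounds for Sampling Correlated Equilibria

Theorem 5.4 alone does not help a sampler, since the revealing record could be exponentially rare. We therefore make the update rule ignore revealing records. If non-revealing records had noticeable mass, reversibility would yield a subset of them that supports itself, contradicting the theorem. The guard $s_0$ lets the rule condition on such a subset. Proofs are in Appendix C.

**Theorem 6.1.** *Given a Pure-Circuit instance with $n$ nodes and an integer $1/\xi\ge2$, one can construct in deterministic time $\mathrm{poly}(n,1/\xi)$ a cube game, a number $\delta\ge1/\mathrm{poly}(n,1/\xi)$, and a circuit $\mathrm{Dec}$ such that every $\delta$-conditional NFCE $\mu$ satisfies*
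$$\Pr_{(\mathbf x,\mathbf x')\sim\mu}\big[\mathrm{Dec}(\mathbf x,\mathbf x')\text{ is a solution}\big]\ge1-\xi .$$

**Corollary 6.2.** *Both statements below hold for perfect-recall EFGs, and also for the subclass of cube games.*

1. *Fix $t\in(0,1)$. A randomized polynomial-time algorithm can output a profile whose law is within total variation distance $t$ of an NFCE if and only if every PPAD problem has a randomized polynomial-time algorithm.*
2. *Computing an NFCE as an explicit list of profiles is PPAD-complete. Hardness holds for lists of any length, with decoding time polynomial in that length.*

The first statement covers mixtures of product distributions, sampling circuits, and every other representation that can be sampled efficiently.

## 7 Conclusion, Limitations, and Open Questions

We showed that sampling a correlated equilibrium of an extensive-form game is as hard as finding a Nash equilibrium of a bimatrix game. This holds with two players who each make one binary choice, and it places no restriction on the equilibrium.

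Our notion of approximation requires every recommendation to be nearly optimal. The proof does not cover the weaker notion in which the deviation gain is small only on average, even at exponentially small error. A single rare recommendation that violates its incentives could act as a false source. In this respect our result is incomparable to that of Anagnostides et al. [2026c], and it does not decide whether the average notion admits a fully polynomial approximation scheme.

The polynomials in the reduction have large degree, and we have not tried to optimize them. It would be interesting to find the largest $\delta$, as a function of the game size, for which sampling remains PPAD-hard.

## References

- I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026a.
- I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026b.
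- I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026c.
- I. Anagnostides, A. Kalavasis, T. Sandholm, and M. Zampetakis. On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games. *ITCS*, 2024.
- R. Aumann. Subjectivity and correlation in randomized strategies. *J. Math. Econ.*, 1974.
- X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *JACM*, 2009.
- V. Cheval, F. Horn, S. Paul, and M. Shirmohammadi. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897, 2026.
- G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.
- Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0. *STOC*, 2024.
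- C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv preprint, 2024.
- C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. *JACM*, 2024.
- Z. Fan, C. Kroer, and G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.
- G. Farina and C. Pipis. Polynomial-time computation of exact $\Phi$-equilibria in polyhedral games. *NeurIPS*, 2024.
- D. Foster, N. Golowich, and S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- W. Huang and B. von Stengel. Computing an extensive-form correlated equilibrium in polynomial time. *WINE*, 2008.
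- A. X. Jiang and K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. *EC*, 2011.
- C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- C. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *JACM*, 2008.
- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024a.
- B. Peng and A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. *COLT*, 2024b.
- A. Shamir. IP = PSPACE. *JACM*, 1992.
- A. Shen. IP = PSPACE: simplified proof. *JACM*, 1992.
- B. von Stengel and F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Math. Oper. Res.*, 2008.

## A Proof of the Simulation Results

### A.1 Proof of Lemma 4.1

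The $N=r/\gamma$ types are the pairs $(j,t)$ with $j\in[r]$ and $t\in[1/\gamma]$. Put $v_j(\mathbf x)=\gamma\sum_tx_{j,t}$. For a type $i=(j,t)$, write
$$a_j(\mathbf v(\mathbf x'))-(t-\tfrac12)\gamma=b_i+\sum_{i'}b_{ii'}x'_{i'}.$$
A player of type $i$ who plays $x$ against an opponent of type $i'$ who plays $x'$ receives
$$\tfrac12+x(b_i+Nb_{ii'}x')/Z.$$
Here $Z$ is a polynomially bounded integer, large enough to put all payoffs in $[0,1]$. Set $\delta=\gamma/(2NZ)$.

Fix $\omega$ and let $a=a_j(P\mathbf v(\omega))$. The conditional advantage of playing $1$ over $0$ at type $(j,t)$ is $(a-(t-\frac12)\gamma)/(NZ)$. So the recommended bit is $1$ if $a>t\gamma$, and it is $0$ if $a<(t-1)\gamma$. Summing over $t$ gives $|v_j(\omega)-\operatorname{clip}(a)|\le\gamma$. ∎

### A.2 Proof of Theorem 4.2

We describe a system of registers and apply Lemma 4.1. The notation $v\leftarrow a$ means that register $v$ is assigned the affine map $a$.

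**Step 1: A continuous version of $\phi\circ\Gamma$.** Let $I=\lceil5/\beta\rceil$, $S=\lceil5m/\beta\rceil$, and $\Lambda=IS$. For $0\le\theta<S$ and $t\in[I]$, put $b_{\theta,t}=((t-1)S+\theta)/\Lambda$. For $\mathbf v\in[0,1]^m$, define the rounding
$$g^\theta(\mathbf v)_i=\tfrac1I\,\big|\{t:v_i>b_{\theta,t}\}\big|.$$
It satisfies $\|\mathbf g^\theta(\mathbf v)-\mathbf v\|\le1/I$.

Consider the *soft bits* $\operatorname{clip}(\Lambda(v_i-b_{\theta,t}))$. The intervals $(b_{\theta,t},b_{\theta,t}+1/\Lambda)$ are disjoint. Therefore, for all but at most $m$ values of $\theta$, the soft bits are Boolean and form the unary encoding of $\mathbf g^\theta(\mathbf v)$.

Build a layered Boolean circuit that computes $\phi\circ\Gamma$ from this encoding, using the gates $\min(a,b)$ and $1-\min(a,b)$. Let $d_0$ be its depth. Evaluate it on the soft bits for each $\theta$, and let $\mathcal N(\mathbf v)\in[0,1]^m$ be the average output. Then
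$$\Big\|\mathcal N(\mathbf v)-\frac1S\sum_\theta\phi(\Gamma(\mathbf g^\theta(\mathbf v)))\Big\|\le\frac mS. \tag{2}$$

**Step 2: Evaluating $\mathcal N$ with registers.** Given input registers $\mathbf u$, use one layer of registers for the soft bits and one for the final average. Implement each gate in two layers. First set $a'\leftarrow a$ and $a''\leftarrow a-b$. Then assign $a'-a''$, or $1-a'+a''$, to the output. The output is within $3\gamma$ of $P\min(Pa,Pb)$, or of one minus this quantity. There are $d=2d_0+2$ layers in total.

Fix any $\mathbf v\in[0,1]^m$. Let $E_h(\omega)$ be the largest difference between a wire at depth $h$ and its value in the evaluation of $\mathcal N(\mathbf v)$. Then $E_0\le\Lambda P\|\mathbf u-\mathbf v\|+\gamma$. Since $\min$ is $1$-Lipschitz in the maximum norm, $E_h\le P^2E_{h-1}+3\gamma$. Hence the output registers $\mathbf o$ satisfy, for all $\omega$ and all $\mathbf v$,
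$$\|\mathbf o(\omega)-\mathcal N(\mathbf v)\|\le\Lambda\,\big(P^d\|\mathbf u-\mathbf v\|\big)(\omega)+2d\gamma. \tag{3}$$

**Step 3: The system.** Set
$$J=\lceil25m\Lambda^2/\beta^2\rceil,\qquad T=\lceil10Jd/\beta\rceil,\qquad K=\frac1T\sum_{t=1}^TP^t.$$
The kernel $K$ is $\pi$-reversible. Its eigenvalues are at least $-1/T\ge-\beta$, because $\sum_{t=1}^Tx^t\ge-1$ for $x\in[-1,1]$.

Introduce vectors of registers $\mathbf u_0,\dots,\mathbf u_{Jd}$ with $\mathbf u_{t+1}\leftarrow\mathbf u_t$. Then $\|\mathbf u_t-P^t\mathbf u_0\|\le t\gamma$. For $0\le j<J$, apply Step 2 to $\mathbf u_{jd}$ and call the output $\mathbf o_{j,0}$. Add delays $\mathbf o_{j,t+1}\leftarrow\mathbf o_{j,t}$, and close the system by
$$\mathbf u_0\leftarrow\frac1{JT}\sum_{j=0}^{J-1}\sum_{t=0}^{T-1}\mathbf o_{j,\,(J-1-j)d+t}.$$
At every point of $\Omega$ we obtain
$$\Big\|\mathbf u_0-\frac1J\sum_jKP^{(J-1-j)d}\mathbf o_{j,0}\Big\|\le(Jd+T)\gamma. \tag{4}$$

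The list of $\omega$ consists of the records $\Gamma(\mathbf g^\theta(\mathbf u_{(j+1)d}(\omega)))$ over all $j$ and $\theta$. It is computable from the pure strategy alone.

**Step 4: The martingale bound.** Let $\omega_0,\omega_1,\dots$ follow $P$. Put $\mathbf n_j(\omega)=\mathcal N(\mathbf u_{(j+1)d}(\omega))$ and
$$e_j(\omega)=\mathbb E\big[\|P^{jd}\mathbf u_0(\omega_d)-P^{(j+1)d}\mathbf u_0(\omega_0)\|_2\ \big|\ \omega_0=\omega\big].$$
Applying (3) with $\mathbf v=\mathbf u_{(j+1)d}(\omega)$ gives
$$\|\mathbf o_{j,0}-\mathbf n_j\|\le\Lambda e_j+(2\Lambda Jd+2d)\gamma. \tag{5}$$

From any starting point, $\mathbf Z_t=P^{Jd-t}\mathbf u_0(\omega_t)$ is a martingale in $[0,1]^m$, and
$$P^{(J-1-j)d}e_j(\omega_0)=\mathbb E\|\mathbf Z_{(J-j)d}-\mathbf Z_{(J-1-j)d}\|_2.$$
Martingale increments are orthogonal, so their expected squared norms sum to at most $m$. By Cauchy–Schwarz,
$$\frac1J\sum_jP^{(J-1-j)d}e_j\le\sqrt{m/J}\qquad\text{everywhere on }\Omega. \tag{6}$$

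**Step 5: Conclusion.** For $f:\Omega\to[0,1]$ we have $|P^aKf-Kf|\le a/T$. Combining this with (4), (5), and (6) gives, for every $t\le Jd$,
$$\Big\|\mathbf u_t-\frac1J\sum_jK\mathbf n_j\Big\|\le\Lambda\sqrt{m/J}+\frac{2Jd}T+(6\Lambda Jd+T)\gamma.$$
The first two terms are each at most $\beta/5$. Choose an inverse-polynomial $\gamma$ that makes the third at most $\beta/5$.

By (2), $\frac1J\sum_jK\mathbf n_j(\omega)$ is within $\beta/5$ of $\mathbb E_{\nu_\omega}\phi$. Rounding adds at most $\beta/5$. So every input to $\Gamma$ used in the list of $\omega$ is within $\beta$ of $\mathbb E_{\nu_\omega}\phi$. ∎

### A.3 Proof of Lemma 4.3

Pad all keys to length $b$, and let $p'$ be the least prime above $2b/\epsilon'$. For $\alpha\in\mathbb F_{p'}$, put $h_\alpha(w)=\sum_{j=1}^bw_j\alpha^j$. Let $\phi$ list the indicators of the events $h_\alpha(\mathrm{key})=v$, over all keys and all $\alpha,v\in\mathbb F_{p'}$.

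Two distinct strings collide for at most $b$ values of $\alpha$. Hence the average over $\alpha$ of $\nu(h_\alpha(\mathrm{key})=h_\alpha(w))$ is within $\epsilon'/2$ of $\nu(\mathrm{key}=w)$. Reading each term from $\mathbf g$ adds error at most $\epsilon'/2$. ∎

## B Proof of the Results on Self-Supporting Sets

### B.1 Proof of Lemma 5.1

Read a solution string as an integer $s^*<2^k$. Since $2^kw\le Q$, every integer $t$ with $\lfloor t/w\rfloor\equiv s^*\pmod{2^k}$ is forbidden. Any $2^{k+1}w$ consecutive integers contain $2^k$ consecutive complete blocks of the form $[jw,(j+1)w)$. One of these has $j\equiv s^*$. ∎

### B.2 Proof of Lemma 5.2

No entry of a record in $\mathcal S$ is forbidden. Let $b$ be the least positive forbidden integer, so that $b\le C<Q$. Note that the incoming value of a label or counter exceeds its output value by at most one.

**Step 1: A closed set.** We construct $\mathcal U\subseteq\mathcal S$ such that every $\sigma'\in\mathcal U\cup\{\sigma\}$ satisfies
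$$A_\ell^{\sigma'}\cap\mathcal S\subseteq\mathcal U,\qquad \nu_{\sigma'}(A_\ell^{\sigma'})\ge1-\tau_\ell-\epsilon. \tag{7}$$
In addition, on the first $\ell$ blocks, the labels and centers of records in $\mathcal U$ will lie within $4CW_\ell$ of $\mathbf c^\sigma$. Every $(\ell+1)$-settled record of $\mathcal U$ is then a child of $\sigma$.

For $\ell=0$, take $\mathcal U=\mathcal S$. For $\ell\ge1$, apply Lemma 5.1 with $w=2W_\ell$ on both sides of each coordinate of $\mathbf c^\sigma_{\le\ell}$. This gives a box $\bar X$ with two properties:

- it contains the ball of radius $W_\ell$ around $\mathbf c^\sigma_{\le\ell}$ and lies inside the ball of radius $3CW_\ell$;
- in each coordinate, the $2W_\ell$ integers beyond either end are forbidden.

Define
$$\mathcal U=\{\sigma'\in\mathcal S:\ \mathbf z_{\le\ell}(\sigma')\in\bar X,\ s_\ell(\sigma')<b\}.$$
For $\sigma$ itself, (7) follows from (1), since $q^\sigma_\ell=0$ and $X_\ell^\sigma\subseteq\bar X$.

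Now let $\sigma'\in\mathcal U$. Its guard is below $b$, so its first $\ell$ label blocks are within $w_\ell$ of its center, and $q_\ell^{\sigma'}\le b<Q$. This gives the bound on its center and, by (1), the probability bound in (7). A record in $A_\ell^{\sigma'}\cap\mathcal S$ has its first $\ell$ blocks within $W_\ell+w_\ell\le2W_\ell$ of those of $\sigma'$, and its guard is at most $b$. Its entries are not forbidden, so it lies in $\mathcal U$.

**Step 2: A maximum principle.** Let $Y$ be an entry $z_{\ell+1,i}$ or $f_{\ell,e}$, and let $\tau\in\{\eta,2\epsilon\}$ be its quantile level. Suppose that $\mathcal V\subseteq\mathcal S$ contains no source for $Y$, and that
$$\nu_{\sigma'}(A_\ell^{\sigma'}\setminus\mathcal V)<\tau-\epsilon\qquad\text{for all }\sigma'\in\mathcal V.$$
We claim that $Y=0$ on $\mathcal V$.

Otherwise, take $\sigma'\in\mathcal V$ with the largest value $y\ge1$. Its incoming value is $y+1$. By (1), the event $A_\ell^{\sigma'}\cap\{Y\ge y+1\}$ has probability at least $\tau-\epsilon$. It therefore meets $\mathcal V$, contradicting maximality.

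Part 1 follows. If $\sigma$ hears $e$, then (1) and (7) show that $f_{\ell,e}$ is positive somewhere on $\mathcal U$. The principle with $\mathcal V=\mathcal U$ then gives a source in $\mathcal U$, and this source is a child.

**Step 3: Excluding unheard messages.** Let $\mathcal V$ consist of the records in $\mathcal U$ with $f_{\ell,e}<b$ for every $e$ that $\sigma$ does not hear at level $\ell$. If a record of $\mathcal V$ is a source for $f_{\ell,e}$, then this counter equals $Q$, so $\sigma$ hears $e$. It therefore suffices to find the two children inside $\mathcal V$.

For $\sigma'\in\mathcal V\cup\{\sigma\}$, each of the unheard counters has incoming value at most $b$. No record of $\mathcal S$ has an entry equal to $b$. Thus (1), (7), and a union bound give
$$\nu_{\sigma'}(A_\ell^{\sigma'}\setminus\mathcal V)\le3\epsilon|\mathcal M|=\eta-2\epsilon. \tag{8}$$
Taking $\sigma'=\sigma$ in (7) and (8) shows that $\mathcal V$ is nonempty.

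**Step 4: Finding one child.** Put $\mathcal V_0=\mathcal V$. For $i=1,\dots,n$, let $b_i$ be the least forbidden integer above $\min_{\mathcal V_{i-1}}z_{\ell+1,i}$, and set
$$\mathcal V_i=\mathcal V_{i-1}\cap\{z_{\ell+1,i}<b_i\}.$$
The set $\mathcal T=\mathcal V_n$ is nonempty. By Lemma 5.1, its labels have diameter at most $C$ on block $\ell+1$. On the first $\ell+1$ blocks they therefore have diameter at most $8CW_\ell=w_{\ell+1}$.

Fix $\sigma'\in\mathcal T$. Its incoming value for $z_{\ell+1,i}$ is at most $b_i$, and $b_i$ is forbidden. By (1), accepted records with $z_{\ell+1,i}\ge b_i$ have probability at most $\eta+\epsilon$. Together with (7) and (8),
$$\nu_{\sigma'}(\mathcal S\setminus\mathcal T)\le\tau_\ell+\epsilon+(\eta-2\epsilon)+n(\eta+\epsilon)<\tau_{\ell+1}-\epsilon. \tag{9}$$

In particular, $\nu_{\sigma'}(\mathcal T)>3/4$. By (1), each coordinate of $\mathbf c^{\sigma'}$ lies between the smallest and largest corresponding label in $\mathcal T$. Hence, on the first $\ell+1$ blocks, all labels in $\mathcal T$ are within $w_{\ell+1}$ of $\mathbf c^{\sigma'}$. It follows that they lie in $X^{\sigma'}_{\ell+1}$, and that $s_{\ell+1}(\sigma')=(q_{\ell+1}^{\sigma'}-1)_+$.

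Choose $\sigma'\in\mathcal T$ maximizing $q=q^{\sigma'}_{\ell+1}$. If $q\ge1$, then (1) and (9) give $\sigma''\in\mathcal T$ with $s_{\ell+1}(\sigma'')\ge q$. Then $q_{\ell+1}^{\sigma''}\ge q+1$, a contradiction. So every record of $\mathcal T$ is $(\ell+1)$-settled.

**Step 5: Finding a second child.** Fix $\sigma_1\in\mathcal T$ and put $\mathbf z^*=\mathbf z_{\ell+1}(\sigma_1)$. Suppose that every $(\ell+1)$-settled record of $\mathcal V$ has $\mathbf c_{\ell+1}$ in the ball of radius $Q/8$ around $\mathbf z^*$. Two implications follow.

- If node $i$ fires everywhere on this ball, then $\sigma_1$ is a source, so $z_i^*=Q$.
- If node $i$ fires nowhere on this ball, then $\mathcal V$ contains no source for $z_{\ell+1,i}$. By Step 2 and (8), $z_i^*=0$.

These imply every gate condition. For NOR, the output fires everywhere if $z_u^*=z_v^*=0$, and nowhere if either input equals $Q$. For PURIFY, the first output fires everywhere if $z_u^*\ge Q/2$, and the second fires nowhere if $z_u^*\le Q/2$. Both fire everywhere if $z_u^*=Q$, and both fire nowhere if $z_u^*=0$.

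Thus $\mathbf z^*$ defines a solution and $\sigma_1$ is revealing, a contradiction. So some $(\ell+1)$-settled $\sigma_2\in\mathcal V$ has $\|\mathbf c_{\ell+1}^{\sigma_2}-\mathbf z^*\|>Q/8$. Since $\|\mathbf c^{\sigma_1}_{\ell+1}-\mathbf z^*\|\le w_{\ell+1}\le R$, part 2 follows. ∎

### B.3 Proof of Lemma 5.3

For part 1, apply Lemma 5.2(1) a total of $B$ times. Each source except the last hears the message at the next level, and the last one sends it. Each step moves the center by at most $R$ on the first $(h-1)B$ blocks.

For part 2, apply Lemma 5.2(2) recursively to build a binary tree of depth $B$. A message sent by a leaf is heard by its parent. The parent is then a source for the level above, and the message passes in this way up to $\sigma$.

Consider two leaves. Where their paths separate, the centers differ by at least $Q/8-R$ in one block of stage $h$. Each later step moves that block by at most $R$. The leaves therefore differ by at least $Q/8-(2B+1)R\ge Q/16$. ∎

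### B.4 Proof of Theorem 5.4

Suppose that $\mathcal S$ is self-supporting and has no revealing record. Define $\chi_H=0$ and $\chi_{h-1}=(1+1/H)\chi_h+1/(5H)$. We prove by downward induction on $h$ that every $hB$-settled record of $\mathcal S$ has two properties:

- **Correctness.** In every thread where $V_h$ is defined, $V_h=G_h(\mathbf y^h)$.
- **Coverage.** $V_h$ is undefined in at most a $\chi_h$ fraction of threads.

Both hold for $h=H$ by definition. Assume them for $h$, and let $\sigma$ be $(h-1)B$-settled.

*Correctness.* Suppose that $\sigma$ hears $(a,r,j,v)$ at level $(h-1)B$. Let $\sigma'$ be the sender given by Lemma 5.3(1). Thread $a$ is safe for $\sigma'$, and $16BR/Q\le1/(4M)$. So $\sigma$ and $\sigma'$ have the same digits in stages $1,\dots,h-1$, and hence the same point $\mathbf y^{h-1}$.

By induction, $v$ is the value of $G_h[j]$ at $\mathbf y^{h-1}$ with coordinate $i(h)$ replaced by $r$. As a function of $r$, this is a polynomial of degree at most $\Delta$. The interpolation therefore recovers it, and $V_{h-1}=G_{h-1}(\mathbf y^{h-1})$ whenever $V_{h-1}$ is defined.

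*Coverage.* Take the $2^B$ records from Lemma 5.3(2). For every $\theta$, their digit strings in stage $h$ are distinct, and they remain distinct modulo $p$. Any two of them have the same challenge $r_h$ for at most $nB$ values of $\alpha$. So their challenges are all distinct except in a fraction at most $4^BnB/p\le1/(10H)$ of threads.

Each of these records sends nothing in at most a $\chi_h+D/M$ fraction of threads. If the challenges are distinct and at least $\Delta+1$ of the records send, then $V_{h-1}$ is defined for $\sigma$. By Markov's inequality and $2^B\ge(H+1)\Delta$, the fraction of threads where it is undefined is at most
$$\frac{2^B}{2^B-\Delta}\Big(\chi_h+\frac1{20H}\Big)+\frac1{10H}\le\chi_{h-1}.$$
This completes the induction.

Finally, $\chi_0=((1+1/H)^H-1)/5<1$. Every record of $\mathcal S$ is $0$-settled, so it has a thread with $V_0=G_0(\mathbf 0)=(1,\mathbf s^*)$. Its answer entry is then a solution string. The record is revealing, a contradiction. ∎

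## C Proof of the Lower Bounds

### C.1 Proof of Theorem 6.1

Put $\lambda=\xi^2/8$ and $\epsilon_0=\epsilon\lambda/4$. Define $\bar s(\sigma)=Q$ if $\sigma$ is revealing, and $\bar s(\sigma)=s_0(\sigma)$ otherwise.

**Step 1: The features.** Call an event *basic* if it is the intersection of at most one condition "$\mathbf z_{\le\ell}$ lies in a given grid cell" and at most three interval conditions on entries or on $\bar s$.

An interval is a disjoint union of at most $2\kappa$ dyadic intervals. So a basic event is a disjoint union of at most $(2\kappa)^3$ events of the form $\mathrm{key}=w$. Here a key lists the cell in at most one grid and binary prefixes of at most three values. There are polynomially many such keys, each computable in polynomial time.

Lemma 4.3 gives a map $\phi$ and an inverse-polynomial $\beta\le\lambda$ with the following property. From any $\mathbf g$ within $\beta$ of $\mathbb E_\nu\phi$, we can efficiently estimate the probability of any basic event within $\epsilon_0$.

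**Step 2: The algorithm $\Gamma$.** First, $\Gamma$ computes a $(1-2\lambda)$-quantile $q$ of $\bar s$ with accuracy $\epsilon_0$. Thus
$$\nu(\bar s\le q)\ge\lambda,\qquad\nu(\bar s\ge q)>1-3\lambda. \tag{10}$$
It sets $s_0=(q-1)_+$. It obtains all other entries by running the update rule on $\nu(\,\cdot\mid\bar s\le q)$.

Every probability the rule needs, or its complement, is a ratio of probabilities of basic events with denominator at least $\lambda$. It can therefore be estimated within $4\epsilon_0/\lambda=\epsilon$. To define $\Gamma$ on all inputs, we replace any estimated denominator below $\lambda/2$ by $\lambda/2$. The algorithm runs in polynomial time.

Apply Theorem 4.2 to $\phi$, $\Gamma$, and $\beta$. The decoder computes both players' lists and extracts a solution from any revealing record on them.

**Step 3: A core of non-revealing records.** Fix a $\delta$-conditional NFCE. Consider the pairs $(\omega,\sigma)$ with $\sigma$ on the list of $\omega$, weighted by $\pi(\omega)\rho_\omega(\sigma)$. For each pair, fix an execution of $\Gamma$ that produces $\sigma$ from an input accurate for $\nu_\omega$. The chain that moves from $(\omega,\sigma)$ to $(\omega',\sigma')$ with probability $K(\omega,\omega')\rho_{\omega'}(\sigma')$ is reversible for these weights. The record it moves to has law $\nu_\omega$.

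Suppose that the non-revealing pairs have total weight at least $\xi$. Let $h(\omega)$ be the $\rho_\omega$-probability of a non-revealing record. The eigenvalue bound on $K$ shows that one stationary step has both ends non-revealing with probability
$$\langle h,Kh\rangle_\pi\ge(\mathbb E_\pi h)^2-\beta\ge7\lambda.$$

Start from the set of non-revealing pairs. Repeatedly delete any pair whose probability of stepping into the current set is below $3\lambda$. Each deletion lowers the probability that both ends lie in the set by at most $6\lambda$ times the weight of the deleted pair. The total loss is at most $6\lambda$. So the process ends at a nonempty set $\mathcal C$ in which every pair steps into $\mathcal C$ with probability at least $3\lambda$.

Choose a pair in $\mathcal C$ with the largest $s_0$. If $s_0\ge1$, its quantile is $q=s_0+1$. By (10), some pair in $\mathcal C$ has $\bar s\ge q$. That pair is non-revealing, so its $s_0$ is larger, a contradiction. Hence some listed non-revealing record has $s_0=0$.

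**Step 4: The contradiction.** Let $b<Q$ be the least positive forbidden integer. Let $\mathcal S$ be the set of non-revealing records that appear on some list and have $s_0<b$. It is nonempty by Step 3.

Take $\sigma\in\mathcal S$, listed at $\omega$. Its quantile satisfies $q\le b$. Every record in the support of $\nu_\omega(\,\cdot\mid\bar s\le q)$ is listed, is non-revealing, and has $s_0\le b$. Since $b$ is forbidden, such a record has $s_0<b$ and belongs to $\mathcal S$. Thus $\mathcal S$ is self-supporting, contradicting Theorem 5.4.

The non-revealing pairs therefore have weight below $\xi$. So the list of a uniformly chosen player contains a revealing record with probability at least $1-\xi$, and the decoder succeeds whenever it does. ∎

### C.2 Proof of Corollary 6.2

For part 1, suppose that a sampler exists for cube games. Apply Theorem 6.1 with a constant $\xi\le(1-t)/2$. One sample decodes to a solution with probability at least $(1-t)/2$. Solutions can be verified, so repetition and Theorem 3.1 solve every PPAD problem in randomized polynomial time.

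Conversely, suppose that PPAD can be solved in randomized polynomial time. By Theorem 3.2, we can compute an explicit NFCE with failure probability at most $t/2$. We can then sample from it with total variation error at most $t/2$. A mixture of NFCEs is an NFCE, so the output law is within $t$ of one.

For part 2, membership is Theorem 3.2. For hardness, apply Theorem 6.1 with $\xi=1/2$ and run the decoder on every listed profile. At least one of them yields a solution. ∎
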